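\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bt}{\boldsymbol{\theta}}

\title{Exact Bounds on the Deviations in Sequential Prediction\\ of Multivariable Processes over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when an unstable multivariable linear process, observed through a noisy channel with feedback, can be predicted with bounded moments of the error. The answer is a single-letter condition. It holds in every dimension and for all moment orders, over a class of channels that includes the binary and $q$-ary symmetric channels. It gives the best power law for large prediction deviations, the condition for moment stabilization, and the whole anytime capacity region. For mean-square prediction over the binary symmetric channel, it reduces to one closed-form inequality per mode. For high moments these inequalities are not sufficient, because refining slow modes competes with verifying past decisions on fast ones.
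\end{abstract}

\section{Introduction}

A predictor inside a feedback loop rarely sees the physical process itself. Its data come through a noisy link, while the process keeps moving and amplifies whatever the link has failed to convey. When safety is at stake, the designer needs to know how rare large deviations can be made, whichever algorithms run at the two ends of the link.

Fang and Zhu \cite{FZ1} bounded the maximum deviation of an arbitrary estimator or predictor from below by a conditional entropy, and later did the same for the $\mathcal{L}_p$ norms of the error \cite{FZ2}. Consider a linear process with unstable eigenvalues $\lambda_1,\ldots,\lambda_d$, seen through a channel of capacity $C$. Entropy bounds then lead to the data-rate condition $\sum_i\log|\lambda_i|\le C$ \cite{NE,TM}, whatever the value of $p$. This condition is far from sufficient. A finite maximum deviation requires zero-error capacity \cite{MS}, and without it the error has at best a power-law tail \cite{SM1}. The real limit is therefore the exponent of that tail or, equivalently, the set of moments that can be kept bounded.

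Sahai and Mitter showed that this limit is governed by the anytime capacity for scalar processes \cite{SM1}, and by the anytime capacity region for vector processes \cite{SM2}. Both notions are operational, and the problem is to compute them. Exact results are available for erasure and random-rate links \cite{SM1,MFDN}, for the Gaussian channel under an average power constraint \cite{SM1,SM2}, and for symmetric channels with an error-free control path \cite{S1}. For the binary symmetric channel (BSC), the schemes of \cite{SJV,S1,S2} do not reach Sahai's uncertainty-focusing bound. To our knowledge, the region has not been determined for any channel whose transition probabilities are all positive. The related theory of fixed-length feedback codes, from \cite{Ber,Zig} to the recent \cite{Fix}, concerns one message and one deadline.

In this paper we compute the region for the BSC, for the $q$-ary symmetric channel, and more generally for every positive channel whose pairs of inputs are all equally distinguishable (Theorem~\ref{main}). As an example, let $|\lambda_1|\ge\cdots\ge|\lambda_d|>1$. Up to the case of equality, the mean-square error can be kept bounded over a BSC with crossover probability $\delta$ if and only if
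\begin{equation}\label{ms}
|\lambda_1\cdots\lambda_j|<2\left(\delta^{\frac{j}{j+2}}+(1-\delta)^{\frac{j}{j+2}}\right)^{-\frac{j+2}{2}},\qquad j=1,\ldots,d.
\end{equation}
The analogous inequalities stay exact in all dimensions up to an explicit moment order $p^\circ>3$, and no further. Beyond $p^\circ$, an additional family of constraints couples the modes (Corollary~\ref{bsc}).

The proofs are self-contained, but several ideas in them are borrowed. The converse uses Berlekamp's three-message obstruction \cite{Ber} and a H\"older argument in the manner of Ar{\i}kan \cite{Ari}. The scheme splits hypotheses as in \cite{Hor,Zig}, lets unlikely hypotheses send a common alarm symbol as in \cite{BNZ}, and backtracks on a tree as in \cite{FRPU}. Its inputs are chosen from the gradient of a potential, as in Blackwell's approachability theory \cite{Bla}. The two directions meet because of one observation: keeping a $p$-th moment bounded forces control of a posterior norm of a specific higher order, and these posterior norms in turn form a Lyapunov function.

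Section~2 defines the channel model and the region. Section~3 proves matching bounds for estimating a fixed vector. Section~4 turns them into bounds for prediction, and Section~5 concludes.

\section{Preliminaries}

Random quantities are in boldface, $\by_{0,\ldots,k}$ stands for $(\by_0,\ldots,\by_k)$, and logarithms are natural. Inequalities between vectors hold in each coordinate.

The channel $W(y|u)$ is memoryless and has finite alphabets. Its outputs are fed back to the encoder without noise. Throughout, we assume that $\omega=\min_{u,y}W(y|u)>0$, and that the function
\[
g(a)=-\log\sum_y W(y|u)^aW(y|u')^{1-a},\qquad 0\le a\le1,
\]
is the same for all ordered pairs $u\ne u'$ and is not identically zero. This covers the $q$-ary symmetric channels and all positive binary-input symmetric channels. Put $a_*=1/3$ if there are two inputs, and $a_*=1/2$ if there are more.

For $0\le t<1$ and $\kappa\ge0$, define
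\begin{equation}\label{G}
G(t,\kappa)=\max_{P,u}\ -\log\sum_y W(y|u)^t\Big(\sum_{u'}P(u')W(y|u')^s\Big)^{1-t+\kappa},\qquad s=\frac{1-t}{1-t+\kappa},
\end{equation}
where $P$ ranges over the input distributions. Then $E_0(\rho)=G(0,\rho)$ is Gallager's function \cite{Gal}.

\begin{lemma}\label{basic}
(a) The function $g$ is strictly concave, $g(0)=0$, and $g(a)=g(1-a)$. The function $G$ is locally Lipschitz and nondecreasing in $\kappa$, and $G(t,0)=g(t)$.

(b) If a probability vector $(\alpha_c)$ has all entries at most $1-a_*$, then there are inputs $u_c$ such that $\sum_y\prod_cW(y|u_c)^{\alpha_c}\le e^{-g(a_*)}$.
\end{lemma}

{\it Proof.}
(a) Strict concavity is H\"older's inequality, and symmetry follows by exchanging $u$ and $u'$. The function $G$ is a maximum of a compact family of smooth functions. Monotonicity in $\kappa$ is the power mean inequality. For $\kappa=0$, the sum in \eqref{G} is concave in $P$, so a point mass is optimal.

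(b) Suppose there are two inputs. Some set of entries has its sum in $[1/3,2/3]$: take one entry of size at least $1/3$ if there is one, and otherwise add entries one at a time. Give this set one input and its complement the other.

With more inputs, find the entry at which the partial sums first exceed $1/2$. Give three different inputs to this entry, to the earlier entries, and to the later entries. The three totals are at most $1/2$, so they form a convex combination of the permutations of $(1/2,1/2,0)$. The sum over $y$ is convex in the exponents, and is therefore at most $e^{-g(1/2)}$.
\hfill$\square$

\medskip
Fix moment orders $p_1,\ldots,p_d>0$. For a vector of rates $R\in(0,\infty)^d$, write $E_i=p_iR_i$ for $1\le i\le d$. The region $\cR$ consists of the vectors $R$ that satisfy two conditions. The first is
\begin{equation}\label{cap}
E_i\le g(a_*),\qquad i=1,\ldots,d.
\end{equation}
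Given \eqref{cap}, define $a_i\in(0,a_*]$ by $g(a_i)=E_i$. Call $\beta,\gamma\in[0,1]^d$ \emph{weights} if $\sum_i(\beta_i+\gamma_i)=1$. The second condition is that, for all weights,
\begin{equation}\label{region}
\sum_i(\beta_i+\gamma_i)E_i\ \le\ G\Big(\sum_i(1-a_i)\gamma_i,\ \max_i p_i\beta_i\Big).
\end{equation}
One may read $\beta_i$ as the urgency of refining coordinate $i$, and $\gamma_i$ as the urgency of verifying earlier decisions about it.

\begin{lemma}\label{shape}
Assume \eqref{cap} and fix weights. Put $E=\sum_i(\beta_i+\gamma_i)E_i$ and $\bar a=\sum_i(\beta_i+\gamma_i)a_i$.

(a) $g(t)\ge E$ for $\bar a\le t\le1-\bar a$. In particular, \eqref{region} holds whenever $\sum_i(1-a_i)\gamma_i\ge\bar a$.

(b) If $R\in\cR$, then $G(t,\max_ip_i\beta_i)\ge E$ for $\sum_i(1-a_i)\gamma_i\le t\le1-\bar a$.

(c) If $R\in\cR$ and $0<R'\le R$, then $R'\in\cR$.
\end{lemma}

{\it Proof.}
(a) By symmetry and concavity, $g(t)\ge g(\bar a)\ge E$. Also, $\sum_i(1-a_i)\gamma_i\le1-\bar a$ always holds.

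(b) Move weight continuously from each $\beta_i$ to $\gamma_i$. This keeps $E$ fixed, does not increase $\max_ip_i\beta_i$, and raises $\sum_i(1-a_i)\gamma_i$ up to $1-\bar a$. Stop at the value $t$, and use \eqref{region} and monotonicity in $\kappa$.

(c) Passing to $R'$ lowers $E$ and every $a_i$, so it raises the first argument of $G$ in \eqref{region}. If the new argument is at most $1/2$, use (b) for $R$. Otherwise use (a) for $R'$.
\hfill$\square$

\section{Bounds for Estimation}

Let $\bt$ be a random vector in $\mathbb{R}^d$. An encoder chooses the channel input at time $k$ as a function of $\bt$ and $\by_{0,\ldots,k-1}$. The estimate $\widehat{\bt}_n$ is a function of $\by_{0,\ldots,n-1}$. For an output word $z$ of length $|z|=n$, let
\[
\mu_z(S)=\Pr(\bt\in S,\ \by_{0,\ldots,n-1}=z)
\]
be the unnormalized posterior, and let $|\mu_z|$ be its total mass.

We have $\mu_{zy}(S)=\mu_z(S)\sum_uP_S(u)W(y|u)$ for some distribution $P_S$. For any sets $S_c$ and any probability vector $(\alpha_c)$, Jensen's inequality applied to each factor therefore gives
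\begin{equation}\label{onestep}
\sum_y\prod_c\mu_{zy}(S_c)^{\alpha_c}\ \ge\ \Big(\min_{(u_c)}\sum_y\prod_cW(y|u_c)^{\alpha_c}\Big)\prod_c\mu_z(S_c)^{\alpha_c}.
\end{equation}

We begin with a limit on how fast the coordinates can be learned together.

\begin{theorem}\label{converse}
Let $\bt$ be uniform on a cube. Suppose that an encoder and estimates, which may share randomness independent of $\bt$, achieve
\[
\E|\bt_i-\widehat{\bt}_{n,i}|^{p_i}\le e^{-np_iR_i+o(n)},\qquad i=1,\ldots,d.
\]
Then $R\in\cR$.
\end{theorem}

{\it Proof.}
We may take the cube to be $[0,1]^d$. Fix any numbers $E_i'<E_i$. The series $\sum_{n,i}e^{nE_i'}\E|\bt_i-\widehat{\bt}_{n,i}|^{p_i}$ converges, so it converges for some value of the shared randomness. Fix that value, and set
\[
V(z)=\sum_{z'}\sum_ie^{|z'|E_i'}\int|\theta_i-\widehat\theta_i(z')|^{p_i}\,d\mu_{z'},
\]
where $z'$ runs over $z$ and all its extensions. Then $0<V(z)<\infty$ and $\sum_yV(zy)\le V(z)$. In particular, $\sum_{|z|=n}V(z)$ is bounded in $n$. The letter $K$ denotes constants that do not depend on $z$.

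\emph{Step 1: two separated sets.} Let $a\le1/2$ satisfy $g(a)<E_i'$. Let $S$ and $T$ be sets whose $i$-th coordinates are at distance at least $r$. We claim that
\begin{equation}\label{pair}
Q_a(z):=\frac{e^{|z|E_i'}\,r^{p_i}\,\mu_z(S)^a\mu_z(T)^{1-a}}{V(z)}\le\frac{2^{p_i}}{\omega}\qquad\text{whenever }\mu_z(S)\ge\mu_z(T).
\end{equation}
Every estimate is at distance at least $r/2$ from one of the two sets in coordinate $i$. Hence
\begin{equation}\label{trivial}
e^{|z|E_i'}r^{p_i}\min\{\mu_z(S),\mu_z(T)\}\le2^{p_i}V(z),
\end{equation}
which proves the claim for $Q_0$.

Put $\Delta=E_i'-g(a)$. It suffices to pass from $Q_{b'}$ to $Q_b$ when $b'<b\le a$ and $(b-b')\log(1/\omega)<\Delta$. Suppose the bound holds for $Q_{b'}$ and fails for $Q_b$ at some word. By \eqref{onestep} and $\sum_yV(zy)\le V(z)$, every word has a one-letter extension that multiplies $Q_b$ by at least $e^\Delta$. Follow such extensions forever, starting from the word where the bound fails.

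The ratio $\mu_z(S)/\mu_z(T)$ changes by a factor of at most $1/\omega$ in one step. If it ever falls below $1$, then at the first such time \eqref{trivial} gives $Q_b\le2^{p_i}/\omega$, a contradiction. If it never does, then $Q_b=Q_{b'}\,(\mu_z(S)/\mu_z(T))^{b-b'}$ is $O(\omega^{-(b-b')j})$ after $j$ steps. This contradicts growth at rate $e^{\Delta j}$, and \eqref{pair} follows.

\emph{Step 2: condition \eqref{cap}.} Suppose that $E_i>g(a_*)$, and choose $E_i'>g(a_*)$. Take $1/a_*$ slabs of the cube, that is, three or two, which are mutually separated in coordinate $i$. Let $S$ and $T$ be those with the largest and second largest mass under $\mu_z$. The geometric mean of all the masses is at most $\mu_z(S)^{a_*}\mu_z(T)^{1-a_*}$. By \eqref{pair}, its sum over $|z|=n$ is $O(e^{-nE_i'})$.

On the other hand, with all exponents equal to $a_*$, each choice of inputs in \eqref{onestep} gives either $1$ or $e^{-g(a_*)}$. The same sum is thus at least a positive constant times $e^{-ng(a_*)}$, a contradiction.

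\emph{Step 3: posterior moments of higher order.} Choose $a_i'\in(0,a_i)$ and $E_i'\in(g(a_i'),E_i)$, and put $q_i'=p_i/(1-a_i')$. Let $\mathbb{P}_z=\mu_z/|\mu_z|$, with expectation $\E_z$, and let $m_i$ be a median of $\theta_i$ under $\mathbb{P}_z$. Define $D_i$ by
\[
D_i^{p_i}=e^{-|z|E_i'}V(z)/|\mu_z|.
\]
Apply \eqref{pair} to $\{\theta_i\le m_i\}$ and $\{\theta_i\ge m_i+r\}$, and to their mirror images, with some $a>a_i'$. This gives $\mathbb{P}_z(|\theta_i-m_i|\ge r)\le K(D_i/r)^{p_i/(1-a)}$ for all $r>0$. The exponent exceeds $q_i'$, so
\begin{equation}\label{qmoment}
\E_z|\theta_i-m_i|^{q_i'}\le KD_i^{q_i'}.
\end{equation}

\emph{Step 4: condition \eqref{region}.} Fix weights. By Lemma~\ref{shape}(a), we may assume that $\sum_i(1-a_i)\gamma_i<\bar a$. Take each $a_i'$ so close to $a_i$ that
\[
t:=\sum_i(1-a_i')\gamma_i\ <\ \bar a':=\sum_i(\beta_i+\gamma_i)a_i'.
\]
Take $\kappa>\max_ip_i\beta_i$, and let $s$ be as in \eqref{G}. Let $S=[0,1/3]^d$ and $T=[2/3,1]^d$, let $f_z$ be the density of $\mu_z$, and put
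\[
J(z)=\mu_z(T)^t\Big(\int_Sf_z^s\Big)^{1-t+\kappa}.
\]
An output $y$ multiplies the integral by $\sum_uP(u)W(y|u)^s$, where $P$ does not depend on $y$. It multiplies $\mu_z(T)^t$ by at least $\sum_uP_T(u)W(y|u)^t$. Hence
\begin{equation}\label{Jlower}
\sum_yJ(zy)\ge e^{-G(t,\kappa)}J(z).
\end{equation}

For an upper bound, let $\Pi=\prod_i|\theta_i-m_i|^{p_i\beta_i}$. By the choice of $\kappa$, we have $\int_S\Pi^{-1/\kappa}\le K$. Two applications of H\"older's inequality, the second together with \eqref{qmoment}, give
\[
\Big(\int_Sf_z^s\Big)^{1-t+\kappa}\le\Big(\int_S\Pi^{-1/\kappa}\Big)^{\kappa}\Big(\int_Sf_z\,\Pi^{\frac1{1-t}}\Big)^{1-t}\le K|\mu_z|^{1-t}\,\mathbb{P}_z(S)^{\bar a'}\prod_iD_i^{p_i\beta_i}.
\]
The second application is valid because $\bar a'+\sum_i(1-a_i')\beta_i=1-t$.

For each $i$, one of $S$ and $T$ is at distance at least $1/6$ from $m_i$ in coordinate $i$. So \eqref{qmoment} gives $\mathbb{P}_z(S)\mathbb{P}_z(T)\le KD_i^{q_i'}$, and therefore $(\mathbb{P}_z(S)\mathbb{P}_z(T))^t\le K\prod_iD_i^{p_i\gamma_i}$. Since $\bar a'\ge t$, we obtain
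\[
J(z)\le K|\mu_z|\prod_iD_i^{p_i(\beta_i+\gamma_i)}=KV(z)\,e^{-|z|\sum_i(\beta_i+\gamma_i)E_i'}.
\]
Summing over $|z|=n$ and comparing with \eqref{Jlower} yields $\sum_i(\beta_i+\gamma_i)E_i'\le G(t,\kappa)$. Letting $a_i'\to a_i$ and $\kappa\to\max_ip_i\beta_i$ proves \eqref{region}.
\hfill$\square$

\medskip
Step~1 explains the numbers $a_i$. A distant hypothesis of small posterior probability $\pi$ costs about $\pi^{1-a_i}$ rather than $\pi$, because later channel noise may revive it.

\subsection{Tightness of the bounds}

We now show that the posterior norms found in Step~3 can all be contracted at once. The statement is uniform in the prior, which allows it to be iterated.

\begin{theorem}\label{block}
Let $R\in\cR$, $q_i=p_i/(1-a_i)$, and $\epsilon_0>0$. There is an $n_0$ with the following property. For every $n\ge n_0$ and every $\bt$ with $\E|\bt_i|^{q_i}\le1$ for all $i$, there are a deterministic encoder, an estimate $\widehat{\bt}_n$, and a positive function $\mathbf{N}$ of $\by_{0,\ldots,n-1}$ such that $\E\mathbf{N}\le e^{\epsilon_0n}$ and
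\begin{equation}\label{contract}
\E\big[\,|\bt_i-\widehat{\bt}_{n,i}|^{q_i}\,\big|\,\by_{0,\ldots,n-1}\big]^{p_i/q_i}\le e^{-nE_i}\,\mathbf{N},\qquad i=1,\ldots,d.
\end{equation}
\end{theorem}

{\it Proof.}
Take $\epsilon$ small, and then $n$ large. Constants in $O(\cdot)$ depend only on $W$, $d$, the $p_i$ and $R$. Set
\[
\xi=\frac1{\epsilon^2n},\qquad M=\lceil e^{\epsilon^3n}\rceil,
\]
so that $\xi\log M=O(\epsilon)$. Choose $\zeta\in(0,1)$, depending only on $\epsilon$, with $\zeta^\epsilon+(1-\epsilon^2)^\epsilon\le1$.

\emph{Step 1: two smooth maxima.} For $X\in\mathbb{R}^d$ and $\tau\in\mathbb{R}$, let
\[
\phi(X,\tau)=\frac1\xi\log\sum_i\exp\Big(\xi\,\frac{X_i-a_i\tau}{1-a_i}\Big).
\]
Let $\chi(X)$ be the unique solution of $\phi(X,\chi)=\chi$. Then $\chi(X)\ge\max_iX_i$. Implicit differentiation shows that $\nu=\nabla\chi(X)$ is a probability vector with positive entries, and that
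\begin{equation}\label{dphi}
1-\partial_\tau\phi(X,\chi(X))=\frac1{\sum_i(1-a_i)\nu_i}.
\end{equation}
Both functions have first derivatives $O(1)$ and second derivatives $O(\xi)$.

\emph{Step 2: groups and their tree.} Both ends of the channel maintain a finite partition of $\mathbb{R}^d$ into \emph{groups}, computed from the past outputs.

Let $B_m$ be the box centered at $0$ with side lengths $e^{m/q_i}$. Let $m(\theta)$ be the least integer $m\ge0$ with $\theta\in B_m$. The moment assumption gives $\E e^{m(\bt)}=O(1)$. Put $\bar m=n+\lceil n\log(1/\omega)\rceil$. The initial groups are the sets $\{m(\theta)=m\}$ for $0\le m\le\bar m$, with boxes $B_m$, and the \emph{far group} $\{m(\theta)>\bar m\}$. Up to time $n$, the far group has posterior probability $O(e^{-\bar m}\omega^{-n})$, which is at most $1/2$. It is never subdivided.

Every other group $c$ is a subset of a box and occupies a vertex of a tree, also denoted by $c$. The tree is a continuous object, whose edges are segments. Initially it is the vertical ray $m\ge0$, with the group $\{m(\theta)=m\}$ at height $m$. New vertices will be hung below existing ones, always with the lower box contained in the upper one.

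At time $k$, a vertex $v$ whose box has side lengths $l_i$ carries the vector
\[
X_i(v)=p_i\log l_i+kE_i .
\]
Interpolate $X$ linearly along the edges, and put $X_i(m)=(1-a_i)m+kE_i$ on the whole ray. Then $X$ is nondecreasing upward, and $\chi(X)$ is strictly increasing upward.

Side $i$ of the box of $c$ is cut into $M$ equal intervals $\ell$. These carry \emph{credits} $w_{c,i}(\ell)\ge M^{-3}$ with $\sum_\ell w_{c,i}(\ell)\le1$. All credits start at $1/M$. For $\theta\in c$ with $\theta_i\in\ell$, put
\[
Y_i(\theta)=X_i(c)-p_i\log\big(Mw_{c,i}(\ell)\big).
\]
The bounds on the credits give
\begin{equation}\label{close}
\xi\,|Y_i(\theta)-X_i(c)|=O(\epsilon).
\end{equation}

\emph{Step 3: the potential.} Let $v$ be any point of the tree, and put $\tau=\chi(X(v))$. Let $c\wedge v$ be the lowest point lying at or above both $c$ and $v$. Define a score $h_v$ by
\begin{equation}\label{score}
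e^{\xi h_v(\theta)}=e^{\xi\phi(X(c\wedge v),\tau)}+\epsilon^{-2}e^{\xi\phi(Y(\theta),\tau)},\qquad\theta\in c.
\end{equation}
On the far group, put $h_v(\theta)=\phi(X(m(\theta)),\tau)=m(\theta)+\phi(X(0),\tau)$.

Let $j(c)$ be the number of edges between $c$ and the ray, with $j=0$ for the far group. After the output word $z$, define
\[
I_c(v)=\zeta^{j(c)}\int_ce^{h_v}\,d\mu_z,\qquad\Phi(z)=\min_v\Big(\sum_cI_c(v)^\epsilon\Big)^{1/\epsilon}.
\]
Outside the far group we have $h_v\ge\tau$, and $\tau\to\infty$ along the ray. So the minimum exists. At time $0$, the choice $v=0$ gives $h_v\le m(\theta)+O(\epsilon n)$. There are $O(n)$ initial groups, so initially $\Phi\le e^{O(\epsilon n)}$.

In Steps~4--6 we construct the encoder so that $j(c)=O(\epsilon^{-3})$ for all groups and
\begin{equation}\label{drift}
\sum_y\Phi(zy)\le e^{O(\epsilon)}\Phi(z)+O(|\mu_z|).
\end{equation}

\emph{Step 4: the gradient.} If $\Phi(z)\le|\mu_z|$, send a fixed input. The scores change by $O(1)$, so \eqref{drift} holds. Assume from now on that $\Phi(z)>|\mu_z|$.

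Let $v$ be a minimizer, and put $\alpha_c=I_c^\epsilon/\sum_{c'}I_{c'}^\epsilon$. Let $\Lambda$ be the probability measure that gives mass $\alpha_c$ to $c$ and is proportional to $e^{h_v}\mu_z$ within $c$. A variation $\dot h$ of the scores changes $\epsilon^{-1}\log\sum_cI_c^\epsilon$ at the rate $\int\dot h\,d\Lambda$.

Call a group \emph{inside} if it lies at or below $v$; the far group is never inside. For an inside group, the first summand of \eqref{score} equals $e^{\xi\tau}$, and we call it the \emph{core term}. Every other summand, including $e^{\xi h_v}$ on the far group, is by the definition of $\phi$ a sum of $d$ terms, one of each \emph{type} $i$.

The \emph{share} of a term at $\theta$ is its ratio to $e^{\xi h_v(\theta)}$. Its \emph{load} is the $\Lambda$-integral of its share over its group. By \eqref{close}, each share varies by a factor $e^{O(\epsilon)}$ within a group. The loads of a group $c$ add up to $\alpha_c$.

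Let $\sigma$ be the total core load, and let $(1-a_i)b_i$ be the total load of type $i$. Since the loads add up to $1$,
\[
b_0:=\sigma-\sum_{i=1}^da_ib_i=1-\sum_{i=1}^db_i .
\]
Moving $v$ slightly upward increases $\tau$ and changes nothing else in these terms. The resulting derivative with respect to $\tau$ is $b_0$, so minimality gives $b_0\ge0$. Hence, with $\nu=\nabla\chi(X(v))$, the numbers
\[
\pi_i=b_i+b_0\nu_i
\]
form a probability vector. Put $E=\sum_i\pi_iE_i$.

Now keep $v$ fixed and advance the time by one. Every $X_i$ and $Y_i$ grows by $E_i$, and $\tau$ grows by $\sum_i\nu_iE_i+O(\xi)$. The change in $h_v$ is constant on each group up to $O(\epsilon)$. Its $\Lambda$-mean is
\[
\sum_ib_iE_i+b_0\sum_i\nu_iE_i+O(\xi)=E+O(\epsilon).
\]
Suppose that, apart from this time shift, the output $y$ multiplies each $I_c$ by at most $e^{O(\epsilon)}F_c(y)$, where $\omega\le F_c\le1$. For bounded numbers $x_c$, we have $(\sum_c\alpha_ce^{\epsilon x_c})^{1/\epsilon}\le\exp(\sum_c\alpha_cx_c+O(\epsilon))$. Hence
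\[
\Phi(zy)\le\Phi(z)\,e^{E+O(\epsilon)}\prod_cF_c(y)^{\alpha_c}.
\]
To prove \eqref{drift}, it is therefore enough to arrange that
\begin{equation}\label{goal}
\sum_y\prod_cF_c(y)^{\alpha_c}\le e^{-E+O(\epsilon)}.
\end{equation}
If all points of $c$ send the same input $u_c$ and the credits of $c$ are unchanged, then $F_c(y)=W(y|u_c)$.

\emph{Step 5: choosing the inputs.} If all $\alpha_c\le1-a_*$, then Lemma~\ref{basic}(b) and \eqref{cap} give \eqref{goal}. Otherwise let $c$ denote the group with $\alpha_c>1-a_*$, and put $t=1-\alpha_c<a_*$. Giving one input to $c$ and another input to all other groups makes the left side of \eqref{goal} equal to $e^{-g(t)}$. Call this the \emph{binary move}.

Suppose first that the core load of $c$ is at most $\epsilon$. Then
\[
t\ge\sigma-\epsilon=b_0+\sum_ia_ib_i-\epsilon\ge\sum_ia_i\pi_i-\epsilon .
\]
As $g$ is concave and increases on $[0,1/2]$, we get $g(t)\ge E-O(\epsilon)$. The binary move gives \eqref{goal}.

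Suppose next that the core load of $c$ exceeds $\epsilon$, so that $c$ is inside. If $v=c$, then \eqref{close} and \eqref{score} would make the core share $O(\epsilon^2)$. Thus $c$ lies strictly below $v$, and we can move $v$ slightly down toward $c$. This decreases $\tau$.

Some groups other than $c$ may cease to be inside; let $\sigma'$ be their total core load. Their core terms become $e^{\xi\phi(X(v),\tau)}$, with the old $v$ and the new $\tau$. By \eqref{dphi}, the derivative with respect to $\tau$ along this move is $b_0-\sigma'/\sum_i(1-a_i)\nu_i$. By minimality it is at most $0$, that is,
\[
\sigma'\ge b_0\sum_i(1-a_i)\nu_i .
\]
Let $(1-a_i)\beta_i$ be the load of type $i$ in $c$, and put $\gamma_i=\pi_i-\beta_i$. Then $\beta,\gamma$ are weights. Counting loads outside $c$ gives
\[
t\ge\sigma'+\sum_i(1-a_i)(b_i-\beta_i)\ge\sum_i(1-a_i)\gamma_i .
\]
Since $t<1/2$, Lemma~\ref{shape}(b) yields
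\begin{equation}\label{good}
G(t,\kappa)\ge E,\qquad\kappa=\max_ip_i\beta_i .
\end{equation}
If $\kappa\le\epsilon$, then $g(t)=G(t,0)\ge E-O(\epsilon)$, and the binary move again gives \eqref{goal}.

\emph{Step 6: refining the dominant group.} In the remaining case, the core load of $c$ exceeds $\epsilon$ and $\kappa=p_i\beta_i>\epsilon$ for some $i$. Consider the \emph{slices} $\{\theta\in c:\theta_i\in\ell\}$.

Suppose that some slice carries more than a fraction $\epsilon^2$ of $I_c$. Remove it from $c$ and make it a new group, hung below $c$ by a new edge. Its box is that of $c$, with side $i$ replaced by $\ell$. Its credits are $1/M$ in coordinate $i$ and are inherited from $c$ in the other coordinates.

Since $w_{c,i}(\ell)\le1$, no value of $Y$ increases, so no score $h_v$ increases. Thus $I_c^\epsilon$ is replaced by at most $((1-\epsilon^2)^\epsilon+\zeta^\epsilon)I_c^\epsilon$, and $\Phi(z)$ does not increase. We then return to Step~4 without using the channel.

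This loop terminates, for the following reason. Everywhere on $c$, both the core share and the share of type $i$ are at least a constant times $\epsilon$. Since $\xi^{-1}\log(1/\epsilon)=O(\epsilon n)$, it follows that on $c$,
\[
h_v\le\tau+O(\epsilon n)\qquad\text{and}\qquad h_v\le\frac{Y_i-a_i\tau}{1-a_i}+O(\epsilon n).
\]
Averaging with coefficients $a_i$ and $1-a_i$, and using \eqref{close}, gives $h_v\le X_i(c)+O(\epsilon n)$. But $|\mu_z|<\Phi(z)\le2^{1/\epsilon}I_c$, so $X_i(c)\ge-n$. A side is therefore shortened only while its length is at least $e^{-O(n)}$. Sides start at length at most $e^{O(n)}$, and each new edge divides one of them by $M$. Hence $j=O(\epsilon^{-3})$ for every group. Each group loses at most $dM$ slices, so only finitely many groups are ever created.

We may now assume that no slice carries more than a fraction $\epsilon^2$ of $I_c$. Let $(P,u)$ attain $G(t,\kappa)$, and put $\rho=\kappa/(1-t)$, so that $s=1/(1+\rho)$. All groups other than $c$ send $u$.

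Call an interval $\ell$ \emph{light} if $w_{c,i}(\ell)\le\epsilon$. At most $1/\epsilon$ intervals are not light. Their slices carry at most a fraction $\epsilon$ of $I_c$, and we give them arbitrary inputs.

Assign inputs $u_\ell$ to the light intervals so that each input $u'$ receives the proportion $P(u')$ both of their total credit and of their total fraction of $I_c$, with additive errors $O(\epsilon)$. To do so, take a vertex of the polytope of fractional assignments that meet these proportions exactly. There are two such equations per input, so the vertex splits only $O(1)$ intervals. Round those arbitrarily.

After the output $y$, put
\[
r_\ell=\frac{W(y|u_\ell)^s}{\sum_{u'}P(u')W(y|u')^s}
\]
for light $\ell$, and $r_\ell=1$ otherwise. Then $\sum_\ell w_{c,i}(\ell)r_\ell\le1+O(\epsilon)$. Replace $w_{c,i}(\ell)$ by $(w_{c,i}(\ell)r_\ell+M^{-2})/(1+K\epsilon)$, with a constant $K$ large enough that the sum stays at most $1$. The new credits are at least $M^{-3}$.

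On $c$, the derivative of $h_v$ with respect to $-\log w_{c,i}(\ell)$ is $p_i/(1-a_i)$ times the share of type $i$. It is positive and equals $p_i\beta_i/\alpha_c+O(\epsilon)=\rho+O(\epsilon)$. So the update multiplies $e^{h_v}$ by at most $r_\ell^{-\rho}e^{O(\epsilon)}$ on the slice $\ell$, while $\mu_z$ is multiplied there by $W(y|u_\ell)$. Since $1-s\rho=s$, summing over the slices shows that we may take
\[
F_c(y)=\Big(\sum_{u'}P(u')W(y|u')^s\Big)^{1+\rho}.
\]
As $(1+\rho)\alpha_c=1-t+\kappa$, the left side of \eqref{goal} equals $e^{-G(t,\kappa)}$. Now \eqref{good} gives \eqref{goal}, and \eqref{drift} is proved in all cases.

\emph{Step 7: the estimate.} Iterating \eqref{drift} gives $\sum_{|z|=n}\Phi(z)\le e^{O(\epsilon n)}$. At time $n$, take a minimizer $v$. Let $\widehat\theta$ be any point in the box of a group at or below $v$, and put
\[
N(z)=\frac{2}{|\mu_z|}\int e^{h_v}\,d\mu_z .
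\]
Since $\sum_cI_c\le\Phi$ and $j(c)=O(\epsilon^{-3})$, we have $\E\mathbf{N}\le e^{O(\epsilon n)}$. This is at most $e^{\epsilon_0n}$ when $\epsilon$ is small enough.

The far group has posterior probability at most $1/2$, and $h_v\ge\tau$ elsewhere. Hence $e^\tau\le N(z)$. Because the boxes are nested, $p_i\log|\theta_i-\widehat\theta_i|+nE_i$ is at most $X_i(c\wedge v)$ for $\theta\in c$, and at most $X_i(m(\theta))$ on the far group. Thus, for all $\theta$,
\[
\big(e^{nE_i-a_i\tau}\,|\theta_i-\widehat\theta_i|^{p_i}\big)^{1/(1-a_i)}\le e^{h_v(\theta)}.
\]
Take the posterior expectation, raise it to the power $1-a_i$, and use $e^\tau\le N(z)$. This gives \eqref{contract}.
\hfill$\square$

\section{Bounds for Prediction}

We now consider the process
\[
\bx_{k+1}=A\bx_k+\bw_k,\qquad\bx_k\in\mathbb{R}^d .
\]
The matrix $A$ is block diagonal, and the eigenvalues within each block have a common modulus greater than $1$. For a coordinate $i$, let $R_i$ be the logarithm of the modulus of its block. The moment orders $p_i$ are constant on each block. The vectors $\bx_0,\bw_0,\bw_1,\ldots$ are independent and have uniformly bounded moments of order $2\max_ip_i$; in particular, they may be Gaussian.

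When all the $p_i$ are equal, the block structure is no restriction, by the real Jordan form. Stable modes are omitted because they need no communication.

At time $k$, the sensor chooses a channel input from $\bx_{0,\ldots,k}$ and $\by_{0,\ldots,k-1}$. The prediction $\widehat{\bx}_k$ is a function of $\by_{0,\ldots,k-1}$. Shared randomness is allowed. The following is our main result.

\begin{theorem}\label{main}
Consider the requirement
\begin{equation}\label{bounded}
\sup_k\E|\bx_{k,i}-\widehat{\bx}_{k,i}|^{p_i}<\infty,\qquad i=1,\ldots,d .
\end{equation}
(a) If $\bx_0$ has a density bounded away from zero on some cube, and some sensor and predictor achieve \eqref{bounded}, then $R\in\cR$.

(b) If $R<R^*$ for some $R^*\in\cR$, then a deterministic sensor and predictor achieve \eqref{bounded}.
\end{theorem}

{\it Proof.}
On the block of coordinate $i$, the matrices $A^{\pm n}$ have norms $e^{\pm nR_i+o(n)}$.

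(a) Property \eqref{bounded} persists if $\bx_0$ is made uniform on the cube. Treat $(\bw_k)$ as shared randomness, and estimate $\bt=\bx_0$ by $A^{-n}(\widehat{\bx}_n-\sum_{k<n}A^{n-1-k}\bw_k)$. The error is $A^{-n}(\bx_n-\widehat{\bx}_n)$, so Theorem~\ref{converse} applies.

(b) By Lemma~\ref{shape}(c), we may take $R_i^*=R_i+\Delta$ with $\Delta>0$. Apply Theorem~\ref{block} to $R^*$, with $\epsilon_0=\Delta\min_ip_i/3$ and a large fixed $n$. The orders $q_i$ are constant on blocks, and $p_i\le q_i\le2p_i$.

We construct predictions $\widehat{\bx}_{jn}$ and positive variables $\mathbf{N}_j$, both functions of $\by_{0,\ldots,jn-1}$, such that
\begin{equation}\label{inv}
\E\big[\,|\bx_{jn,i}-\widehat{\bx}_{jn,i}|^{q_i}\,\big|\,\by_{0,\ldots,jn-1}\big]^{p_i/q_i}\le\mathbf{N}_j,\qquad i=1,\ldots,d .
\end{equation}
Start with $\widehat{\bx}_0=0$ and a constant $\mathbf{N}_0$. Given the outputs before time $jn$, the vector with coordinates $\mathbf{N}_j^{-1/p_i}(\bx_{jn,i}-\widehat{\bx}_{jn,i})$ satisfies the hypothesis of Theorem~\ref{block}. Encode it over the next $n$ channel uses. This yields an estimate of $\bx_{jn}$ whose $i$-th error has conditional $\mathcal{L}_{q_i}$ norm at most $e^{-nR_i^*}(\mathbf{N}_j\mathbf{N})^{1/p_i}$.

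Let $\widehat{\bx}_{(j+1)n}$ be $A^n$ times this estimate. The disturbances $\bw_{jn},\ldots,\bw_{(j+1)n-1}$ are independent of all outputs received so far. Hence, for large $n$, \eqref{inv} holds at index $j+1$ with
\[
\mathbf{N}_{j+1}=e^{-2\epsilon_0n}\,\mathbf{N}_j\mathbf{N}+K_n ,
\]
where the constant $K_n$ does not depend on $j$. So $\E\mathbf{N}_{j+1}\le e^{-\epsilon_0n}\E\mathbf{N}_j+K_n$, and $\E\mathbf{N}_j$ is bounded. Since $p_i\le q_i$, this gives \eqref{bounded} along the multiples of $n$. For $0<k<n$, put $\widehat{\bx}_{jn+k}=A^k\widehat{\bx}_{jn}$.
\hfill$\square$

\medskip
Every rate vector strictly below a point of $\cR$ is thus feasible, and none outside $\cR$ is. Only the boundary is left undecided.

\subsection{Bounds on the maximum prediction deviations}

In this subsection and the next, all the $p_i$ equal $p$, and we write $\cR(p)$ for the region. Define
\[
p^*=\sup\{p>0:R\in\cR(p)\},
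\]
with $p^*=0$ if the set is empty. By \eqref{cap}, $p^*$ is finite. The next result identifies it as the optimal tail exponent for every $A$, with no exceptional boundary.

\begin{corollary}\label{tail}
Let $\bx_0$ be as in Theorem~\ref{main}(a), and let $\bx_0$ and the $\bw_k$ have uniformly bounded moments of every order. The bound
\[
\sup_k\Pr\big(\|\bx_k-\widehat{\bx}_k\|>D\big)=O(D^{-p}),\qquad D\to\infty,
\]
can be achieved for every $p<p^*$, and for no $p>p^*$. For $0<p<p^*$, one can also achieve $\max_{k\le n}\|\bx_k-\widehat{\bx}_k\|=O(n^{1/p})$ almost surely.
\end{corollary}

{\it Proof.}
The tail bound makes all moments of order less than $p$ bounded. So it implies $p\le p^*$, by Theorem~\ref{main}(a).

For the other direction, we show that if $R\in\cR(p)$ and $0<\eta<1$, then a neighborhood of $R$ lies in $\cR(\eta p)$. Condition \eqref{cap} clearly holds near $R$. Suppose that \eqref{region} fails along a sequence of rate vectors tending to $R$, and pass to a limit of the violating weights. Let $E$ and $\kappa=p\max_i\beta_i$ be computed from $R$, $p$ and the limiting weights. Let $t$ be the limit of the first arguments of $G$. Then $G(t,\eta\kappa)\le\eta E$.

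By Lemma~\ref{shape}(a), $t\le1/2$. Lowering $p$ lowers each $a_i$, so Lemma~\ref{shape}(b) applies and gives $G(t,\kappa)\ge E$. Take $(P,u)$ attaining $G(t,\kappa)$, and let $f$ be the corresponding expression in \eqref{G}, as a function of the second argument. Then $f(\eta\kappa)\le\eta f(\kappa)$ and $f(\kappa)>0$, so $\kappa>0$.

The function $f$ is concave by H\"older's inequality, and $f(0)\ge0$. It must therefore be linear on $[0,\kappa]$, with $f(0)=0$. But $f$ is analytic and bounded on $[0,\infty)$, so $f\equiv0$, a contradiction.

By Theorem~\ref{main}(b), any moment of order below $p^*$ can thus be kept bounded. Take an order between $p$ and $p^*$, and apply Markov's inequality and the Borel--Cantelli lemma.
\hfill$\square$

\subsection{Prediction over the binary symmetric channel}

Let the crossover probability be $\delta\in(0,1/2)$. Put $L=\frac12\log\frac{1-\delta}{\delta}$ and $\psi(x)=\log\cosh x$. Then
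\[
g(a)=\psi(L)-\psi((1-2a)L),\qquad E_0(\rho)=\psi(L)-(1+\rho)\,\psi\Big(\frac{L}{1+\rho}\Big).
\]
The function $E_0$ is strictly concave and increases from $0$ to $\psi(L)$. Define $a^\circ\in(0,1/2)$ and $p^\circ$ by
\[
\psi((1-2a^\circ)L)=a^\circ\psi(L),\qquad E_0(p^\circ)=g(a^\circ).
\]
For $a\le1/2$, the inequality $g(a)\le(1-a)\psi(L)$ holds exactly when $a\le a^\circ$.

On $(0,\infty)$, the ratio $\psi(x)/x$ is strictly increasing and $\psi(x)/x^2$ is strictly decreasing. It follows that $1/4<a^\circ<1/3$ and $E_0(3)\le g(1/4)$, so $p^\circ>3$. Since $\psi(x)\sim x^2/2$ at $0$, we have $p^\circ\to3$ as $\delta\to1/2$.

\begin{corollary}\label{bsc}
Let $R_1\ge\cdots\ge R_d>0$, and consider the inequalities
\begin{equation}\label{renyi}
R_1+\cdots+R_j\le\frac jp\,E_0\Big(\frac pj\Big),\qquad j=1,\ldots,d .
\end{equation}
(a) If $p\le p^\circ$, then $R\in\cR(p)$ if and only if \eqref{renyi} holds.

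(b) If $p>p^\circ$, then for all large $d$ there is an $R\notin\cR(p)$ that satisfies \eqref{renyi} and \eqref{cap} strictly.
\end{corollary}

{\it Proof.}
(a) Taking $\gamma=0$ and $\beta$ uniform on $\{1,\ldots,j\}$ in \eqref{region} gives \eqref{renyi}. Conversely, assume \eqref{renyi}. Then
\begin{equation}\label{beta}
\sum_i\beta_iE_i\le E_0(p\max_i\beta_i)\qquad\text{whenever }\beta\ge0,\ \sum_i\beta_i\le1 .
\end{equation}
Indeed, the largest value of the left side subject to $\max_i\beta_i\le b$ is piecewise linear in $b\in[0,1]$. Its nodes are $0$ and the points $1/j$, where \eqref{beta} holds, and $E_0$ is concave.

Next, we claim that for $t\le1/2$,
\begin{equation}\label{balance}
G(t,\kappa)\ge t\,\psi(L)+(1-t)\,E_0\Big(\frac{\kappa}{1-t}\Big).
\end{equation}
Fix $u$, and move $P$ from the uniform distribution to the point mass at the other input. The ratio of the two summands in \eqref{G} moves from $e^{2tL}\ge1$ to $e^{-2(1-2t)L}\le1$. For some $P$ the summands are therefore equal, and their sum is twice their geometric mean. The two inner sums in \eqref{G} have a total that does not depend on $P$, so their product is largest for uniform $P$. Evaluating the geometric mean at uniform $P$ gives \eqref{balance}.

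Now $E_i\le E_0(p)\le g(a^\circ)$. So \eqref{cap} holds, and $E_i\le(1-a_i)\psi(L)$. Given weights, put $t=\sum_i(1-a_i)\gamma_i$. If $t>1/2$, then \eqref{region} holds by Lemma~\ref{shape}(a). If $t\le1/2$, note that $\sum_i\gamma_iE_i\le t\psi(L)$ and $\sum_i\beta_i\le1-t$. Then \eqref{balance}, together with \eqref{beta} applied to $\beta/(1-t)$, gives \eqref{region}.

(b) Choose $a\in(a^\circ,1/3)$ with $g(a)<E_0(p)$. Put $\rho=p/d$ and $E_1=g(a)$, and choose $E_2=\cdots=E_d$ so that $\sum_iE_i=dE_0(\rho)$. As $d\to\infty$, this sum tends to $pE_0'(0)>E_1$. So $0<E_2\le E_1$ for large $d$. Inequality \eqref{renyi} holds for $j=1$ and $j=d$. It holds in between because its left side is affine in $j$ and its right side is concave.

Take the weights $\gamma_1=\eta$, $\gamma_i=0$ for $i>1$, and $\beta_i=(1-\eta)/d$. At $\eta=0$, \eqref{region} is an equality, and the uniform $P$ is the unique optimizer by strict convexity. By the envelope theorem, the right derivative in $\eta$ may be computed with $P$ held uniform. For this $P$ and either $u$, the expression in \eqref{G} equals the right side of \eqref{balance} minus $\psi(tL)$. So the right side of \eqref{region} minus its left side has derivative
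\[
(1-a)\psi(L)-g(a)+a\big(E_0(\rho)-\rho E_0'(\rho)\big)
\]
at $\eta=0$. Since $a>a^\circ$, this is negative for large $d$, and \eqref{region} then fails for small $\eta>0$. By continuity, it still fails after $R$ is multiplied by a factor slightly less than $1$. This scaling makes \eqref{renyi} and \eqref{cap} strict.
\hfill$\square$

\medskip
For $p=2$, part (a) and Theorem~\ref{main} give the criterion \eqref{ms}.

Part (b) has a simple interpretation. Many slow modes force the channel to run close to capacity, with nearly uniform outputs. Evidence against a wrong past decision then accumulates only at the rate $\psi(L)$, whereas a fast mode needs the rate $E_1/(1-a_1)$.

\subsection{Stabilization and the anytime capacity region}

Suppose that a control term $B\mathbf{v}_k$ is added to the dynamics, where $(A,B)$ is controllable and $\mathbf{v}_k$ depends on $\by_{0,\ldots,k-1}$. The controlled and uncontrolled states differ by a quantity known at both ends. A bounded $p$-th moment of the controlled state therefore gives a predictor satisfying \eqref{bounded}. Conversely, given such a predictor, the control $\mathbf{v}_k=-F\widehat{\bx}_k$, with $A-BF$ stable, keeps the $p$-th moment of the state bounded. Theorem~\ref{main} is thus also the criterion for moment stabilization.

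Finally, consider $d$ independent streams of fair bits, where bit $j$ of stream $i$ reaches the encoder at time $\lceil j\log2/R_i\rceil$. Following \cite{SM1,SM2}, say that the stream has \emph{anytime reliability} $E_i$ if the following holds at every time $k$, for every bit $j$ that has arrived. The probability of an error among the first $j$ bits is at most $Ke^{-E_i(k-j\log2/R_i)}$, for a constant $K$.

\begin{corollary}\label{anytime}
Let $R_i,E_i>0$ and $p_i=E_i/R_i$. If the pairs $(R_i,E_i)$ are simultaneously achievable with feedback, then $R\in\cR$. They are simultaneously achievable if $R<R^*$ for some $R^*\in\cR$.
\end{corollary}

{\it Proof.}
Let $\bt_i$ have the bits of stream $i$ as its binary expansion. Summing over the position of the first wrong bit shows that an anytime code estimates $\bt_i$ at time $n$ with an error whose $p_i$-th moment is $O(ne^{-nE_i})$. Theorem~\ref{converse} gives $R\in\cR$.

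For the other direction, we use the Cantor embedding of \cite{SM1}. Let $\mathbf{b}_{i,j}$ be the bits, take $\Gamma>2$ close to $2$, and put
\[
\bx_{k,i}=\sum_{1\le j\le kR_i/\log2}\mathbf{b}_{i,j}\,\Gamma^{kR_i/\log2-j}.
\]
This is a diagonal process with bounded independent disturbances and rates $R_i\log\Gamma/\log2<R_i^*$. So Theorem~\ref{main}(b) applies. Decode to the nearest possible value of $\bx_{k,i}$. Strings that differ within their first $j$ bits give values at least $\frac{\Gamma-2}{\Gamma-1}\Gamma^{kR_i/\log2-j}$ apart. Markov's inequality then gives reliability $p_iR_i=E_i$.
\hfill$\square$

\section{Conclusion}

For the binary and $q$-ary symmetric channels, and for the wider class of Section~2, conditions \eqref{cap} and \eqref{region} give the exact limits of sequential prediction for unstable linear processes of any dimension. They determine the bounded moments, the best tail exponent of the deviations, and the anytime capacity region. The analysis relies on noiseless feedback and on the equal distinguishability of the inputs, and the scheme is not computationally efficient. The region for arbitrary channels, and efficient predictors that attain it, remain open.

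\end{document}
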